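# Cross-Learning with Dependent Contexts: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with cross-learning, pulling an arm reveals that arm's reward in every context. Against adversarial rewards, this feedback gives regret of order $\sqrt T$ for any number of contexts, provided the contexts are independent and identically distributed. We ask what survives when the contexts remain identically distributed but are no longer independent. For any fixed number of arms and every mixing time $\tau\le T$, we determine the minimax regret up to logarithmic factors. If the learner knows the law of the context process, the rate is $\sqrt T+(\tau T)^{1/3}$, so dependence is free up to $\tau=\sqrt T$. Up to a factor $T^{o(1)}$, the lower bound holds for stationary Markov chains. In particular, by Behrend's construction, contexts that simply cycle from a random starting point can force regret $T^{2/3-o(1)}$ with two arms. If the law is unknown, the rate is $\min\{\sqrt{\tau T},T^{2/3}\}$. Knowing the law, which does not change the rate for independent contexts, is therefore worth a polynomial factor for dependent ones.

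**Keywords:** contextual bandits, cross-learning, mixing processes, minimax regret

## 1. Introduction

A contextual bandit learner sees one of $C$ contexts in each of $T$ rounds and then pulls one of $K$ arms. It competes with the best fixed map from contexts to arms. Balseiro et al. (2018) introduced *cross-learning*, in which a pull also reveals what the same arm would have earned in other contexts. For adversarial rewards and complete cross-learning, they found two extremes. With i.i.d. contexts from a known distribution, the minimax regret is $\tilde\Theta(\sqrt{KT})$. With adversarial contexts it is $\tilde\Theta(\sqrt{CKT})$, as if there were no cross-learning.

The two halves of the i.i.d. assumption do different jobs. Identical distribution makes the benchmark learnable, because the best arm for context $c$ is then the one with the largest total reward at $c$ over all rounds. Independence makes the learner's own pulls a representative sample of those rounds. This paper keeps the first half and measures the price of giving up the second.

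The question is particular to this feedback model. If all arms were observed, running Hedge for each context would give regret $O(\sqrt{T\log K})$ under any dependence. If rewards were stochastic, the UCB1.CL algorithm of Balseiro et al. would give $\tilde O(\sqrt{KT})$ under any dependence. Without cross-learning, the rate is $\tilde\Theta(\sqrt{CKT})$ with or without independence.

### 1.1. Bidding with Values Correlated over Time

In a repeated first-price auction, the context is the bidder's value and the arm is the bid. Learning whether a bid won determines its utility under every value. Values can be strongly correlated over time, for example when similar users arrive in bursts. A bidder then tests high bids mainly during high-value bursts, and those bursts may misrepresent the competition over the whole horizon.

Our upper bound applies to a bidder with a fixed bid grid and a model of its own value process. Against oblivious competing bids, it keeps $\tilde O(\sqrt T)$ regret even when the bursts last $\sqrt T$ rounds. Our lower bounds concern general reward tables.

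### 1.2. Main Contributions

We consider complete cross-learning, adversarial rewards, and identically distributed contexts with mixing time $\tau$ (Definition 1). Table 1 summarizes the results.

- **Known law.** We design an algorithm, MIX.CL, with regret $\tilde O(K^{3/2}\sqrt T+K^{5/3}(\tau T)^{1/3})$ (Theorem 1). We prove a lower bound of $\Omega(\sqrt T+(\tau T)^{1/3})$ with two arms (Theorem 2).
- **Stationary contexts.** The lower bound holds for stationary Markov chains, up to a factor $e^{O(\sqrt{\log T})}$. For $\tau=T$ it holds for the round robin $c_t=c_0+t \bmod C$ with uniform $c_0$ (Theorem 3).
- **Unknown law.** With two arms, the regret is $\Omega(\min\{\sqrt{\tau T},T^{2/3}\})$ even if the common marginal is known. Standard algorithms match this bound (Theorem 4). At $\tau=\sqrt T$, knowing the law thus lowers the regret from $T^{2/3}$ to $\sqrt T$.

| Contexts | Upper bound | Lower bound |
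|---|---|---|
| i.i.d. (earlier work) | $\sqrt T$ | $\sqrt T$ |
| $\tau$-mixing, known law | $\sqrt T+(\tau T)^{1/3}$ | $\sqrt T+(\tau T)^{1/3}$ |
| $\tau$-mixing stationary Markov chain, known law | $\sqrt T+(\tau T)^{1/3}$ | $(\sqrt T+(\tau T)^{1/3})T^{-o(1)}$ |
| $\tau$-mixing, unknown law | $\min\{\sqrt{\tau T},T^{2/3}\}$ | $\min\{\sqrt{\tau T},T^{2/3}\}$ |

*Table 1. Worst-case regret over all $C$, for fixed $K\ge2$, without logarithmic factors.*

The main idea of the upper bound is that the variance caused by dependence pays for itself. Cross-learned estimates have inflated variance only when the rewards correlate with the temporal patterns of the contexts. In that case, a learner that switches arms along those patterns earns a surplus. We show that this surplus covers the extra variance.

We do not claim that the dependence on $K$ is optimal or that MIX.CL is computationally efficient.

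### 1.3. Related Work

The closest works are Balseiro et al. (2018) and Schneider and Zimmert (2023). The latter obtain $\tilde O(\sqrt{KT})$ regret against oblivious adversarial rewards when contexts are i.i.d. from an unknown distribution. Huang and Huang (2025) extend that result to feedback graphs over arms. Applying such algorithms to well-separated rounds gives $\sqrt{\tau T}$ for fixed $K$, and uniform exploration gives $T^{2/3}$. Theorem 1 improves polynomially on both whenever $\tau=T^a$ with $0<a<1$.

For stochastic rewards, Wen et al. (2024) study cross-learning with arbitrary contexts, and Buyukkalayci et al. (2026) study linear bandits with Markov contexts. Blanchard et al. (2023) allow adversarial rewards and general context processes, but they study consistency under ordinary bandit feedback.

We borrow several tools:

- blocking for mixing sequences (Yu 1994);
- overlap weights (Li et al. 2018);
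- Gaussian sign rounding (Nesterov 1998);
- priors with restarts (Herbster and Warmuth 1998);
- sampling from exponential weights using noisy observations, in the style of the Bernoulli race (Dughmi et al. 2017).

Learning rates that depend on the entropy of the policy appear in Ito et al. (2022). Our lower bounds charge for observations, as in Alon et al. (2015). The stationary construction uses the spheres of Behrend (1946), in the spirit of Ruzsa and Szemerédi (1978). Theorem 4 correlates a hidden observation pattern with the rewards, an idea that Cohen et al. (2016) used for hidden feedback graphs.

## 2. Model and Preliminaries

### 2.1. Contextual Bandits with Cross-Learning

An adversary fixes rewards $r_{i,t}(c)\in[0,1]$ for all arms $i\in[K]$, rounds $t\in[T]$ and contexts $c$ in a finite set. The sequence $(c_1,\dots,c_T)$ is then drawn from a law $\mathcal P$ under which every $c_t$ has the same marginal $\mathcal D$. In round $t$, the learner sees $c_t$, pulls $I_t$, earns $r_{I_t,t}(c_t)$, and observes $r_{I_t,t}(c)$ for every $c$.

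We use the ex ante regret of Balseiro et al. (2018),
$$\mathsf{Reg}=\max_{\pi}\ \mathbb E\sum_{t=1}^T\big(r_{\pi(c_t),t}(c_t)-r_{I_t,t}(c_t)\big),$$
where $\pi$ ranges over all maps from contexts to arms.

We write $\mathbb E_c$ for expectation over $c\sim\mathcal D$. Logarithms are natural, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $T$ exceeds an absolute constant. A tilde hides powers of $\log(KT)$.

### 2.2. Dependent Contexts

**Definition 1 (Mixing Time).** Let $\tau\in[T]$. The law $\mathcal P$ is *$\tau$-mixing* if, for every $t\le T-\tau$, the joint law of $(c_s)_{s\le t}$ and $(c_s)_{s\ge t+\tau}$ is within total variation distance $T^{-2}$ of the product of its two marginals.

Independent contexts are $1$-mixing, and every law is $T$-mixing. The law is *known* if the algorithm may depend on $\mathcal P$. It is *unknown* if the algorithm depends only on $K$, $C$, $T$ and $\tau$.

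**Lemma 1 (Blocking).** *Consider intervals of rounds, each starting at least $\tau$ rounds after the previous one ends. Run an algorithm on these rounds only. Making the context vectors of the intervals independent, with unchanged marginal laws, changes its regret by at most $2$.*

*Proof.* Apply Definition 1 once per interval. The two joint laws are within distance $T\cdot T^{-2}$, and the realized regret lies in $[-T,T]$. ∎

## 3. An Algorithm for a Known Context Law

We begin with an informal account for fixed $K$. Cut time into blocks of length $\tau$. Inside a block, the learner tracks rewards through *probes*, which are pulls made independently of the contexts. Probing at rate $\gamma$ costs $\gamma T$ and measures block totals with error about $\sqrt{\tau/\gamma}$. If this error were paid only once, balancing the two terms would give $(\tau T)^{1/3}$.

To keep the error from accumulating, the learner replaces the probe estimates by cross-learned estimates at the end of each block. The surplus described in Section 1.2 pays for their variance.

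### 3.1. MIX.CL Algorithm

Let $\Lambda$ be a sufficiently large absolute constant times $\log T$, rounded up. Set
$$\eta=\min\Big\{\Big(\frac KT\Big)^{1/2},\Big(\frac K{\tau T}\Big)^{1/3}\Big\},\quad \alpha=\Lambda^2\eta(1+\eta\tau),\quad \gamma=(\Lambda+1)K\alpha,\quad L=\Lambda^4 .$$
We assume $K\le T$ and $\gamma\le1/2$, since otherwise Theorem 1 follows from $\mathsf{Reg}\le T$. Note that
$$\gamma\ge\alpha\ge\eta\ge 1/T,\qquad \eta/\alpha\le\Lambda^{-2},\qquad \tau\eta^2/\alpha\le\Lambda^{-2}. \tag{1}$$

One copy of the algorithm plays the odd blocks, and a separate copy plays the even blocks. An incomplete last block is padded with simulated rounds that have zero rewards and i.i.d. contexts. Each copy keeps scores $x(c)\in\mathbb R^K$, initially zero. We describe one block and number its rounds $1,\dots,\tau$.

**Base policy.** Let $\mathcal Q$ be the set of distributions on $[K]$ whose entries are all at least $T^{-2}$. Let $h(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b$. With one temperature $\theta_{ij}=\theta_{ji}>0$ for each pair of arms, define
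$$\Phi(x)=\min_{\theta}\Big\{\mathbb E_c\max_{q\in\mathcal Q}\Big[\langle q,x(c)\rangle+\sum_{i<j}\theta_{ij}h(q_i,q_j)\Big]-L\sum_{i<j}\log\frac{\theta_{ij}}L\Big\}. \tag{2}$$
Take a minimizer $\theta$, and let $q(c)$ be the inner maximizer for $c$.

**Overlap weights.** For $i\ne j$, define
$$w_{ij}(c)=\frac{q_i(c)q_j(c)}{q_i(c)+q_j(c)},\qquad \rho_{ij}=\mathbb E_c\,w_{ij}(c),\qquad z_{ij}=\big(w_{ij}(c_s)\big)_{s\le\tau},$$
$$\Sigma_{ij}=\frac{\mathbb E[z_{ij}z_{ij}^\top]}{\rho_{ij}},\qquad \|u\|_{ij}^2=\langle\mathbf 1,u\rangle^2+u^\top\Sigma_{ij}u .$$
The expectation in $\Sigma_{ij}$ uses the marginal law of this block's contexts, with $q$ held fixed.

The diagonal of $\Sigma_{ij}$ is at most $1$. Raise it to $1$, draw a centered Gaussian vector with the resulting covariance, and let $g_{ij}\in\{\pm1\}^\tau$ be its vector of signs. The covariance of $g_{ij}$ is $2/\pi$ times the entrywise arcsine of the Gaussian covariance. The power series of arcsine has nonnegative coefficients, so the Schur product theorem gives
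$$\mathbb E[g_{ij}g_{ij}^\top]\succeq\tfrac12\Sigma_{ij}. \tag{3}$$

From here on, we omit $c$ when it is fixed.

**Prior over arm sequences.** For each $c$, let $\mu$ be the law of the following experiment, which produces $a\in[K]^\tau$. A *label* is a fresh draw from $q$.

1. Toss a fair coin. On heads, draw one label and use it in all rounds. On tails, draw labels $i,j$, and use $i$ where a fresh $g_{ij}$ equals $1$ and $j$ elsewhere. If $i=j$, use $i$ throughout.
2. For $t=1,\dots,\tau$ in order, *restart* independently with probability $1/(2\tau)$. A restart overwrites $a_t,\dots,a_\tau$ with one new label.

The learner would like to play the multiplicative-weights distribution
$$p_{i,s}=\frac{W_{i,s}}{\sum_jW_{j,s}},\qquad W_{i,s}=\mathbb E_\mu\Big[\mathbb I(a_s=i)\prod_{t<s}(1+\eta r_{a_t,t})\Big]. \tag{4}$$
This distribution depends on unobserved rewards, so the learner simulates it from probes.

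**Probes.** Independently in each round, draw $J_s$. It equals each pair $(k,i)\in\{0,\dots,\Lambda\}\times[K]$ with probability $\alpha$, and it equals $\emptyset$ with probability $1-\gamma$. We call $k$ the *stream* of the probe. Define $W^k_{i,s}$ by (4), with every $r_{j,t}$ replaced by
$$r^k_{j,t}=r_{j,t}\,\mathbb I(J_t=(k,j))/\alpha .$$

Let $M=4\sum_iW^0_{i,s}$, and let $\hat p_s$ be the output law of the following procedure. If $\sum_iW^k_{i,s}>M$ for some $k$, output arm $1$. Otherwise, for $k=1,\dots,\Lambda$ in turn, stop and output $i$ with probability $W^k_{i,s}/M$. If no trial stops, output arm $1$.

On rounds without a probe, the learner plays from
$$P_s=(1-K\alpha)\hat p_s(c_s)+\alpha\mathbf 1 .$$

**Estimators.** Put $v_{i,s}=\log(1+\eta r_{i,s})$, and define
$$\tilde v_{i,s}=\frac{v_{i,s}\,\mathbb I(J_s=(0,i))}{\alpha},\qquad \hat v_{i,s}=\frac{v_{i,s}\,\mathbb I(J_s=\emptyset,\,I_s=i)}{(1-\gamma)P_{i,s}} .$$
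For a pair $i\neq j$, whose subscripts we drop, let $\Delta=v_i-v_j$, $\tilde\Delta=\tilde v_i-\tilde v_j$ and $\hat\Delta=\hat v_i-\hat v_j$. These are vectors in $\mathbb R^\tau$. Let $\chi(u)=\mathbb I(|\langle u,\tilde\Delta\rangle|\le2)$, and let $\mathbb E'$ average over an independent copy $z'$ of $z$. The cross-learned estimate is
$$X^{\rm cl}=\frac1\rho\Big(\chi(z)\langle z,\hat\Delta\rangle+\mathbb E'\big[(1-\chi(z'))\langle z',\hat\Delta\rangle\big]\Big).$$
The factor $\chi$ discards context paths that would give a large estimate, and the second term removes the resulting bias. With $\mathrm{clip}_b$ denoting projection onto $[-b,b]$, set
$$X_{ij}=\begin{cases}\mathrm{clip}_\Lambda\langle\mathbf 1,\hat\Delta\rangle&\text{if }\|\tilde\Delta\|>2,\\ \mathrm{clip}_{\theta_{ij}}X^{\rm cl}&\text{otherwise,}\end{cases} \tag{5}$$
and $X_{ii}=0$. Note that $X_{ji}=-X_{ij}$.

> **MIX.CL Algorithm (one block)**
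>
> - Compute $\theta$ and $q$ from (2), and form the prior $\mu$ for every context.
> - For $s=1,\dots,\tau$, observe $c_s$ and draw $J_s$. If $J_s=(k,i)$, pull arm $i$. Otherwise pull $I_s\sim P_s$.
> - For every $c$ and $i$, add $Y_i(c)=\sum_jq_j(c)X_{ij}(c)$ to $x_i(c)$.

### 3.2. Regret of MIX.CL Algorithm

**Theorem 1 (Regret of MIX.CL).** *For every known $\tau$-mixing law with identical marginals and every reward table, MIX.CL has regret*
$$O\Big(\big(K^{3/2}\sqrt T+K^{5/3}(\tau T)^{1/3}\big)\log^5T\Big).$$

### 3.3. Proof of Theorem 1

By Lemma 1, we may analyze one copy and assume that its blocks are independent. Fix a block and condition on the earlier ones. Then $x,\theta,q,\mu$ and $p_s$ are deterministic, and the probes are independent of the block's contexts. Call an event *negligible* if its probability is at most $T^{-20}$.

**Lemma 2 (Concentration).** *Let $\xi_1,\dots,\xi_\tau$ be martingale differences with $|\xi_s|\le4\eta/\alpha$ and conditional variances at most $4\eta^2/\alpha$. Then $\mathbb E\exp(\pm\Lambda\sum_s\xi_s)\le e^4$.*

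*Proof.* Use (1) and $e^y\le1+y+y^2$ for $|y|\le1$. ∎

The next two lemmas are proved in the appendix.

**Lemma 3 (Accuracy of the Sampler).** *Fix $c$ and $s$. Outside a negligible event, $\hat p_{i,s}\ge p_{i,s}/16$ for all $i$. Moreover, $\mathbb E\langle\hat p_s,r_s\rangle\ge\langle p_s,r_s\rangle-O(\gamma)$.*

**Lemma 4 (Stability of the Potential).** *The minimum in (2) is attained and the inner maximizers are unique. We have $\theta_{ij}\ge L$ and $\theta_{ij}\rho_{ij}\ge\Lambda^3$, and*
$$\Phi(x+Y)-\Phi(x)\le\mathbb E_c\sum_{i<j}\frac{q_iq_jX_{ij}^2}{\theta_{ij}}.$$
*In addition, $\Phi(0)\le K^2L$, and $\Phi(x)\ge\mathbb E_c\langle q^*(c),x(c)\rangle-K^2L\log T$ for every $x$ and every map $q^*$ into $\mathcal Q$.*

For a fixed context, define
$$Z_s=\mathbb E_\mu\exp\Big(\sum_{t\le s}v_{a_t,t}\Big),\qquad d_{i,s}=\sum_{t\le s}v_{i,t}-\log Z_s,\qquad d_i=d_{i,\tau}.$$
Up to scaling and a small error, $d_i$ is the block regret of (4) against arm $i$. Define the *surplus* $S$ and the fraction $\delta_i$ of rounds in which arm $i$ is underplayed:
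$$S=-\sum_iq_i\max\{d_i,-4\},\qquad \delta_i=\frac1\tau\#\{s:p_{i,s}<q_i/12\}.$$
The following lemma is the core of the argument.

**Lemma 5 (Bounding the Surplus from Below).** *For every context, $S\ge0$ and*
$$\sum_{i<j}q_iq_j\min\{1,\|v_i-v_j\|_{ij}^2\}+\sum_iq_i\delta_i=O(S).$$

*Proof.* Let $\Gamma=\sum_tv_{a_t,t}-\log Z_\tau$, so that $\mathbb E_\mu e^\Gamma=1$. Put
$$H=\mathbb E_\mu(e^{\Gamma/2}-1)^2=2-2\,\mathbb E_\mu e^{\Gamma/2}.$$

We first show that $H\le S$. Let $F=\{i:d_i<-4\}$ and $f=q(F)$. If $f=1$, then $S=4\ge H$. Otherwise, let $A$ be the event that no label lies in $F$. The expected number of labels is $2$, so Jensen's inequality gives $\mu(A)\ge(1-f)^2$. Given $A$, each $a_t$ has law $q(\cdot\mid F^c)$. Hence $b=\mathbb E_\mu[\Gamma\mid A]$ satisfies $(1-f)b=\sum_{i\notin F}q_id_i$. Therefore
$$H\le2-2(1-f)^2e^{b/2}\le2-2(1-f)\big(1+\tfrac b2+\log(1-f)\big)\le4f-(1-f)b=S.$$

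It remains to bound both sums by $O(H)$. Write $\psi(y)=\min\{1,y^2\}$. The function $u\mapsto(\sqrt u-1)^2$ is convex, and it is at least $\psi(y)/7$ at $u=e^y$. Thus an event $B$ with $\mathbb E_\mu[e^\Gamma\mid B]=e^y$ contributes at least $\mu(B)\psi(y)/7$ to $H$.

The event "heads, label $i$, no restart" has probability at least $q_i/4$, and there $y=d_i$. The event "the last restart is at $s$ and has label $i$" has probability at least $q_i/(4\tau)$. It is independent of $a_1,\dots,a_{s-1}$, so there $y=d_i-d_{i,s-1}$. These events are disjoint, which gives
$$\sum_iq_i\psi(d_i)+\frac1\tau\sum_{s,i}q_i\psi(d_i-d_{i,s-1})\le28H. \tag{6}$$

The first event also shows that $p_{i,s}\ge q_ie^{d_{i,s-1}}/4$. So $p_{i,s}<q_i/12$ forces $d_{i,s-1}<-1$, and then $\psi(d_i)+\psi(d_i-d_{i,s-1})\ge1/4$. By (6), $\sum_iq_i\delta_i=O(H)$.

By (6) again, the pairs with $|d_i|>1$ or $|d_j|>1$ contribute $O(H)$ to the first sum. For the other pairs,
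$$\langle\mathbf 1,\Delta\rangle^2=(d_i-d_j)^2\le2\psi(d_i)+2\psi(d_j),$$
which is also covered by (6).

To bound $\Delta^\top\Sigma\Delta$ for these pairs, consider the event "tails, labels $(i,j)$, no restart". Its probability is at least $q_iq_j/4$, and on it $\Gamma=(d_i+d_j+\langle g,\Delta\rangle)/2$. The vectors $g$ and $-g$ have the same law. The average of $(e^{\Gamma/2}-1)^2$ over these two choices is at least the variance of $e^{\Gamma/2}$ over them, which is
$$e^{(d_i+d_j)/2}\sinh^2\big(\langle g,\Delta\rangle/4\big)\ge\frac{\langle g,\Delta\rangle^2}{16e}.$$
By (3), this event contributes $\Omega(q_iq_j\Delta^\top\Sigma\Delta)$ to $H$. The events for different pairs are disjoint. ∎

**Lemma 6 (Moments of the Estimator).** *For every $c$ and $i\ne j$,*
$$\mathbb EX_{ij}\ge\min\{d_i-d_j,\Lambda-2\}-T^{-2},$$
$$\rho\,\mathbb EX_{ij}^2=O\Big(\Lambda^2\min\{1,\|\Delta\|^2\}+\eta^2\tau+\frac1\rho\,\mathbb E_{c'}\big[q_iq_j(\delta_i+\delta_j)\big]\Big).$$
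*The quantities inside $\mathbb E_{c'}$ are evaluated at $c'\sim\mathcal D$.*

*Proof.* Call $u\in[-1,1]^\tau$ *accurate* if $|\langle u,\tilde\Delta-\Delta\rangle|\le1$ and $|\langle u,\hat\Delta-\Delta\rangle|\le1$. Let $G$ be the event that

1. $\mathbf 1$ and $z$ are accurate;
2. $z'$ is accurate with probability at least $1-T^{-10}$ over $z'$;
3. $\|\tilde\Delta-\Delta\|\le1$.

Given the contexts and $z'$, Lemma 2 applies to each inner product in the first two conditions. By Markov's inequality, these conditions fail with probability $O(T^{10}e^{-\Lambda})$.

For the third condition, put $\zeta=\tilde\Delta-\Delta$. By (3), $\|\zeta\|^2\le\langle\mathbf 1,\zeta\rangle^2+2\,\mathbb E_g\langle g,\zeta\rangle^2$. The map $y\mapsto\cosh(\Lambda\sqrt y)$ is convex, so Lemma 2 gives
$$\mathbb E\cosh\Big(\Lambda\sqrt{\mathbb E_g\langle g,\zeta\rangle^2}\Big)\le e^4 .$$
Hence $\langle\mathbf 1,\zeta\rangle^2$ and $\mathbb E_g\langle g,\zeta\rangle^2$ are both at most $1/4$, except with probability $O(e^{-\Lambda/2})$. So $G^c$ is negligible. Since $\rho\ge T^{-2}/2$, all estimates in (5), clipped or not, have absolute value at most $4T^3$.

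*Size.* Suppose that $G$ holds and the second case of (5) occurs. Then $\|\Delta\|\le3$ and $|\chi(z)\langle z,\hat\Delta\rangle|\le4$. If $z'$ is accurate and $\chi(z')=0$, then $|\langle z',\Delta\rangle|\ge1$, and so $|\langle z',\hat\Delta\rangle|\le2\langle z',\Delta\rangle^2$. Thus
$$\frac1\rho\Big|\mathbb E'\big[(1-\chi(z'))\langle z',\hat\Delta\rangle\big]\Big|\le2\|\Delta\|^2+T^{-6}\le6\|\Delta\|+T^{-6}. \tag{7}$$
It follows that $|X^{\rm cl}|\le23/\rho\le\theta_{ij}$, so no clipping takes place.

*Mean.* Let $X^*$ be (5) without clipping, and let $J=(J_s)_s$. Given $J$ and the contexts, $\hat\Delta_s$ has mean $\Delta^\circ_s=\Delta_s\mathbb I(J_s=\emptyset)/(1-\gamma)$. The function $\chi$ and the choice of case depend only on $J$. Also, $z$ is independent of $J$ and has mean $\rho\mathbf 1$. In both cases, therefore, $\mathbb E[X^*\mid J]=\langle\mathbf 1,\Delta^\circ\rangle$. Hence
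$$\mathbb EX^*=\langle\mathbf 1,\Delta\rangle=d_i-d_j .$$

If $d_i-d_j\le\Lambda-1$, then $X_{ij}\ge X^*$ on $G$. Otherwise, on $G$ the first case occurs and $X_{ij}\ge\Lambda-2$. This proves the first claim.

*Second moment.* On $G$, the first case requires $\|\Delta\|\ge1$, and it contributes at most $\Lambda^2$. The second case requires $\|\Delta\|\le3$, and (7) then gives
$$X_{ij}^2\le2\langle z,\hat\Delta\rangle^2/\rho^2+O(\|\Delta\|^2+T^{-12}).$$
By orthogonality of martingale differences,
$$\mathbb E\langle z,\hat\Delta\rangle^2\le\rho\|\Delta\|^2+2\eta^2\sum_s\mathbb E\Big[w_{ij}(c_s)^2\Big(\frac1{P_{i,s}}+\frac1{P_{j,s}}\Big)\Big]. \tag{8}$$
Lemma 3 and $P_{i,s}\ge\alpha$ imply
$$\mathbb E\big[1/P_{i,s}\mid c_s=c'\big]\le O\big(1/q_i(c')\big)+\mathbb I\big(p_{i,s}(c')<q_i(c')/12\big)/\alpha .$$
Now use $w_{ij}^2(1/q_i+1/q_j)=w_{ij}$, $w_{ij}^2\le q_iq_j$ and $c_s\sim\mathcal D$. The last term of (8) is at most
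$$O(\eta^2\tau\rho)+\frac{2\eta^2\tau}\alpha\,\mathbb E_{c'}[q_iq_j(\delta_i+\delta_j)].$$
The second claim follows from (1), since the remaining errors are $O(T^{-2})=O(\eta^2\tau)$. ∎

**Completing the proof.** Lemma 4 gives $1/\theta_{ij}\le\rho_{ij}/\Lambda^3$. We also have $\mathbb E_c[q_iq_j]\le\rho_{ij}$. Combining Lemmas 4, 6 and 5, in that order, yields
$$\mathbb E\,\Phi(x+Y)-\Phi(x)\le O(\Lambda^{-3})\big(\Lambda^2\,\mathbb E_cS+\eta^2\tau\big)\le\mathbb E_cS+\eta^2\tau. \tag{9}$$

Every arm satisfies $e^{d_i}\le4/q_i\le4T^2$, so $d_i\le\Lambda-6$. Lemma 6 therefore gives $\mathbb EX_{ij}\ge d_i-\max\{d_j,-4\}-T^{-2}$, and this also holds for $j=i$. Averaging over $j\sim q$,
$$\mathbb EY_i\ge d_i+S-T^{-2}. \tag{10}$$
The surplus cancels between (9) and (10). For every fixed map $q^*$ into $\mathcal Q$, we get
$$\mathbb E_c\langle q^*,d\rangle\le\mathbb E\big[\mathbb E_c\langle q^*,Y\rangle-\Phi(x+Y)+\Phi(x)\big]+2\eta^2\tau .$$
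Summing over blocks and applying Lemma 4, the expected total of the left side is $O(K^2L\log T+\eta^2T)$.

It remains to relate $d$ to regret. Since $Z_s=Z_{s-1}(1+\eta\langle p_s,r_s\rangle)$, we have $\eta\sum_s\langle p_s,r_s\rangle\ge\log Z_\tau$. Also, $\eta r_{i,s}\le v_{i,s}+\eta^2$. The function $\hat p_s(\cdot)$ is independent of $c_s$, so by Lemma 3 the expected reward in round $s$ is at least $\mathbb E_c\langle p_s,r_s\rangle-O(\gamma)$. The block regret against $q^*$ is thus at most
$$\mathbb E_c\langle q^*,d\rangle/\eta+\eta\tau+O(\gamma\tau).$$

Take $q^*(c)=(1-KT^{-2})e_{\pi(c)}+T^{-2}\mathbf 1$, whose total reward is within $1$ of that of $\pi$. Adding the two copies,
$$\mathsf{Reg}=O\big(K^2\Lambda^5/\eta+\Lambda^3K\eta T+\Lambda^3K\eta^2\tau T\big).$$
Substituting $\eta$ proves the theorem. ∎

## 4. Regret Lower Bounds under Dependent Contexts

All constructions use two arms, and any further arms are copies of arm 1. Each context is *dead* or *live*. In a dead context, arm 1 pays $1$ and arm 2 pays $0$. In a live context, arm 1 pays $1/2$.

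A *paid pull* is a pull of arm 2 in a dead context, and $\nu$ denotes the expected number of paid pulls. The *gain* of a strategy is its expected reward minus that of always pulling arm 1. We draw instances at random, so a bound on the average regret also holds for some fixed instance.

### 4.1. Regret Lower Bound with a Known Law

**Theorem 2 (Lower Bound with a Known Law).** *For every $\tau\in[T]$, there is a $\tau$-mixing law with identical marginals for which every algorithm has regret $\Omega(\sqrt T+(\tau T)^{1/3})$ on some reward table.*

The idea is to hide everything relevant to the current round in rounds whose contexts were dead. Cut time into *windows* of length $n\le T$. Give each live context a family of disjoint sets of rounds, called its *cells*, each contained in a window. The cells are *isolated* if, almost surely, whenever $c_t$ is live and $t$ lies in a cell of $c_t$, all other rounds of that cell have dead contexts.

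**Lemma 7 (Isolated Cells).** *If the cells are isolated, then every algorithm has regret $\Omega(B^{4/3}(nT)^{-1/3})$ on some reward table, where*
$$B=\sum_{c\text{ live}}\mathcal D(c)\Big(\sum_{U\text{ cell of }c}|U|^2\Big)^{1/2}.$$

*Proof.* Fix $\epsilon\le1/2$, and draw an independent uniform sign $\xi_{c,U}$ for each cell. For $t\in U$, let $r_{2,t}(c)$ be Bernoulli with mean $(1+\epsilon\xi_{c,U})/2$, independently given the signs. Outside the cells of a live context, let it be $1/2$. By the inequalities of Jensen and Khintchine, the best policy gains at least
$$\frac\epsilon2\sum_{c\text{ live}}\mathcal D(c)\,\mathbb E\Big(\sum_U|U|\xi_{c,U}\Big)_+\ge\frac{\epsilon B}8 .$$

Reveal the entire context sequence to the learner. Consider a round $t$ that lies in a cell $U$ of $c_t$, and let $m$ be the posterior mean of $\xi_{c_t,U}$. This martingale starts at zero and moves only when arm 2 is pulled in a round of $U$. It then moves to $(m\pm\epsilon)/(1\pm\epsilon m)$, a step of size at most $2\epsilon$.

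By isolation, all such pulls before $t$ are paid. Just before round $t$, therefore, $\mathbb Em^2\le4\epsilon^2\nu_t$, where $\nu_t$ is the expected number of paid pulls in the window of $t$. Here we set $m=0$ if $t$ lies in no cell of $c_t$. Since $\sum_t\nu_t\le n\nu$, the learner gains at most
$$\epsilon^2\sum_t\sqrt{\nu_t}-\nu\le\epsilon^2\sqrt{nT\nu}-\nu\le\epsilon^4nT/4 .$$
Choose $\epsilon^3=B/(8nT)$, which is allowed because $B\le T$. The regret is then at least $3\epsilon B/32$. ∎

*Proof of Theorem 2.* A single context gives $\Omega(\sqrt T)$ (Auer et al. 2002), so it suffices to obtain the second term.

Let $n=\tau$. Use one dead context, and one live context for each $U\subseteq[n]$. The cells of $U$ are its translates into the complete windows.

Independently in each window, draw a uniform subset $V\subseteq[n]$. Positions in $V$ receive the dead context. A position $s\notin V$ receives the context $V$ or $V\cup\{s\}$, according to a fair coin.

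In every round, the context is dead with probability $1/2$ and is otherwise a uniform subset of $[n]$. The law is $\tau$-mixing. If a live position $s$ belongs to its context $U$, then $U\setminus\{s\}=V$, so the cells are isolated. Finally, $B=(n/4)\sqrt{\lfloor T/n\rfloor}=\Omega(\sqrt{nT})$, and Lemma 7 applies. ∎

### 4.2. Regret Lower Bound with Stationary Contexts

The preceding law is not stationary and uses exponentially many contexts. Neither feature affects the exponent.

**Theorem 3 (Lower Bound with Stationary Contexts).** *The following bounds hold for the worst-case regret of every algorithm, even when the law is known.*

*(a) For some $C\le T$, the round robin $c_t=c_0+t \bmod C$ with uniform $c_0$ forces regret $T^{2/3}e^{-O(\sqrt{\log T})}$.*

*(b) For every $\tau\in[T]$, some stationary $\tau$-mixing Markov chain on at most $\tau$ contexts forces regret $(\sqrt T+(\tau T)^{1/3})e^{-O(\sqrt{\log T})}$.*

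The live contexts will be points on a sphere. The cells of a point will lie in hyperplanes parallel to the tangent hyperplane at that point.

**Lemma 8 (Behrend Cells).** *For every large $N$, there are $\kappa=e^{O(\sqrt{\log N})}$, an integer $n\in[N/\kappa,N]$, and a set $A\subseteq\{0,\dots,n-1\}$ with $|A|\ge n/\kappa$ such that the following holds. Each $x\in A$ has a partition of $\{0,\dots,n-1\}$ into at most $\kappa$ classes. If $u,u'$ lie in one class of $x$, and $u-u'\equiv x-x'\pmod n$ for some $x'\in A$, then $u=u'$.*

*Proof.* Let $d=\lceil\sqrt{\log N}\rceil$, $m=\lfloor N^{1/d}/2\rfloor$, $n=(2m)^d$ and $\kappa=2^{d+1}dm^2$. Identify each integer below $n$ with its vector of $d$ digits in base $2m$.

The squared norm takes at most $dm^2$ values on $\{0,\dots,m-1\}^d$. Let $A$ be its largest level set. For $x\in A$, classify $u$ by the bits $(\lfloor u_k/m\rfloor)_k$ and the number $\langle u,x\rangle$. The size bounds follow.

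Now take $u,u',x,x'$ as in the statement. Each integer $(u_k-u'_k)-(x_k-x'_k)$ has absolute value below $2m$. Reading the congruence from the lowest digit upward shows that all of them vanish. Hence $u-u'=x-x'$ as vectors, and so $\langle x-x',x\rangle=0$. Since $x$ and $x'$ have the same norm, $|x-x'|^2=2\langle x-x',x\rangle=0$. ∎

*Proof of Theorem 3.* In both parts, the live contexts are the elements of $A$. The cells of $x$ are its classes, translated into each complete window of length $n$. By Cauchy–Schwarz, their squared sizes sum to at least $\lfloor T/n\rfloor n^2/\kappa$. If the cells are isolated and $\mathcal D(A)=\Omega(1/\kappa)$, Lemma 7 therefore gives regret $\Omega(\kappa^{-7/3}(NT)^{1/3})$.

(a) Take $N=T$ and $C=n$. Since $t-t'\equiv c_t-c_{t'}\pmod n$, Lemma 8 shows that the cells are isolated.

(b) If $\tau<\sqrt T$, use a single context. Otherwise take $N=\lfloor\tau/(100\log T)\rfloor$ and the state space $\{0,\dots,2n\}$. A state $x<2n$ moves to $x+1$. The state $2n$ moves to $0$ with probability $1/n$ and otherwise stays. Start from the stationary distribution, which gives mass $1/(3n)$ to each $x<2n$.

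Two live rounds in one window belong to the same sweep from $0$ to $2n$. They therefore satisfy $t-t'=c_t-c_{t'}$, and the cells are isolated.

From any state, the chain is in state $2n$ after $2n$ steps with probability at least $(1-1/n)^{2n}\ge1/16$. By coupling, its distance from stationarity after $\tau$ steps is at most $(15/16)^{\lfloor\tau/(2n)\rfloor}\le T^{-2}$. The chain is thus $\tau$-mixing. ∎

### 4.3. Regret Lower Bound with an Unknown Law

**Theorem 4 (Minimax Regret with an Unknown Law).** *Suppose that the law is unknown, $\tau$-mixing, and has identical marginals. With $T^2+1$ contexts, every algorithm has worst-case regret $\Omega(\min\{\sqrt{\tau T},T^{2/3}\})$, even if it knows $\mathcal D$. For any number of contexts, regret $\tilde O(\min\{\sqrt{K\tau T},K^{1/3}T^{2/3}\})$ is attainable without knowing $\mathcal D$.*

The construction selects contexts in a way that cancels the surplus used by MIX.CL.

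*Proof.* The upper bound is standard and appears in the appendix. For the lower bound, we may assume that the learner is deterministic. Use one dead context, $T^2$ live contexts, and windows of length $\tau$. Let $\epsilon=\epsilon_0\min\{\sqrt{\tau/T},T^{-1/3}\}$ for a small constant $\epsilon_0$.

*The rewards.* The adversary draws the following independently:

- a uniform sign $y_c$ for each live $c$;
- a uniform class $k_t\in\mathbb Z_3$ for each round;
- for each window and live $c$, numbers $\beta_0,\beta_1,\beta_2$ with density $\varphi(u)=10\cos^2(5\pi u)$ on $[-0.1,0.1]$.

For a given window and context, put $\lambda_k=\beta_{k+1}-\beta_{k-1}+\epsilon y_c$. Draw conditionally independent signs $\sigma_t(c)$ with mean $\lambda_{k_t}$, and set $r_{2,t}(c)=(1+\sigma_t(c))/2$.

*The law.* Given these draws, $\mathcal P$ generates the windows independently. In each window, it draws a uniform $m\in\mathbb Z_3$. In round $t$, it proposes a uniform live context $c$. If $k_t=m$, the proposal is rejected. If $k_t=m\pm1$, it is accepted with probability $(1\pm\sigma_t(c)\beta_{k_t})/2$. A rejection produces the dead context.

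Averaged over $m$, every proposal is accepted with probability exactly $1/3$. Every such law is therefore $\tau$-mixing, and all of them have the same marginal in every round.

*The gain.* Condition on the $y$'s, the $\beta$'s, the $m$'s, the learner's history before round $t$, and the proposal $c$. The pair $(k_t,\sigma_t(c))$ is still fresh, so
$$\mathbb E[\sigma_t(c)\,\mathbb I(\text{accept})]=\tfrac16\big(\lambda_{m+1}+\beta_{m+1}+\lambda_{m-1}-\beta_{m-1}\big)=\tfrac13\epsilon y_c .$$
Thus the policy that pulls arm 2 exactly at the live contexts with $y_c=1$ gains $\epsilon T/12$.

Let $f_t(c)$ indicate that the learner would pull arm 2 if shown $c$ in round $t$. Let $\omega$ be the largest total variation distance, over live $c$, between the laws of the learner's history given $y_c=1$ and given $y_c=-1$. Then $\mathbb E[y_cf_t(c)]\le\omega/2$, so the learner gains at most $\epsilon T\omega/12-\nu$. The average regret is at least
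$$\frac{\epsilon T}{12}(1-\omega)+\nu. \tag{11}$$

*The information.* Fix $c$, and modify the process so that proposals of $c$ are always rejected. This changes the history with probability at most $1/T$ and increases $\nu$ by at most $1$. Condition on all variables not attached to $c$. These now determine the context sequence.

Let $\Theta$ list the pair $(\lambda_{m+1},\lambda_{m-1})$ of context $c$ in every window. We have
$$\lambda_{m+1}=(\beta_{m-1}+\epsilon y_c)-\beta_m,\qquad \lambda_{m-1}=\beta_m-(\beta_{m+1}-\epsilon y_c).$$
Flipping $y_c$ thus amounts to shifting two of the $\beta$'s in each window by $2\epsilon$. Since $\sqrt\varphi$ is Lipschitz and compactly supported, each shift has squared Hellinger distance $O(\epsilon^2)$. The two laws of $\Theta$ are therefore within total variation distance $O(\epsilon\sqrt{T/\tau})$.

Given $\Theta$, the sign $y_c$ enters only through $\lambda_m=3\epsilon y_c-\lambda_{m+1}-\lambda_{m-1}$. This mean affects only rounds with $k_t=m$, whose contexts are dead.

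Consider the hybrid law that draws $\Theta$ as under $y_c=1$ but computes $\lambda_m$ with $y_c=-1$. Its distance from the law under $y_c=-1$ is $O(\epsilon\sqrt{T/\tau})$. All means lie in $[-1/2,1/2]$, and only paid pulls distinguish the hybrid from the law under $y_c=1$. By the chain rule, the relative entropy of the latter with respect to the hybrid, averaged over the conditioning, is $O(\epsilon^2(\nu+1))$. Pinsker's inequality gives
$$\omega\le2/T+O\big(\epsilon\sqrt{T/\tau}+\epsilon\sqrt{\nu+1}\big).$$

If $\nu\ge\epsilon T$, then (11) is at least $\epsilon T$. Otherwise $\omega\le1/2$ for small $\epsilon_0$, and (11) is at least $\epsilon T/24$. ∎

## 5. Conclusion

For a fixed number of arms, we determined how much cross-learning relies on independent contexts. With a known law, the rate stays at $\sqrt T$ until the mixing time reaches $\sqrt T$, and then grows as $(\tau T)^{1/3}$. With an unknown law, it starts growing immediately and reaches $T^{2/3}$ at $\tau=T^{1/3}$.

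Three questions remain open. The first is the optimal dependence on $K$. The second is whether $\sqrt T+(\tau T)^{1/3}$ is attainable for an unknown *stationary* law, since the laws in Theorem 4 change from window to window. The third is whether reversible Markov chains admit a better rate, since the chains in Theorem 3 move in one direction.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 3

Drop the index $s$, and write $Z=\sum_iW_i$. The ratio $W^k_i/W_i$ is a deterministic convex combination, over sequences $a$, of the variables $e^{\zeta(a)}$, where
$$\zeta(a)=\sum_{t<s}\big(\log(1+\eta r^k_{a_t,t})-v_{a_t,t}\big).$$
The logarithms are independent, lie in $[0,\eta/\alpha]$, and have second moments at most $\eta^2/\alpha$. Their means lie in $[v_{a_t,t}-\eta^2/\alpha,\ v_{a_t,t}]$. Lemma 2 and (1) give $\mathbb Ee^{\pm\Lambda\zeta(a)}\le e^5$. By convexity,
$$\mathbb E(W^k_i/W_i)^{\pm\Lambda}\le e^5. \tag{12}$$

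Outside a negligible event, all these ratios therefore lie in $[1/2,2]$. Then $M\in[2Z,8Z]$, each $b_k=\sum_iW^k_i/M$ lies in $[1/16,1]$, and $\hat p_i\ge W^1_i/M\ge p_i/16$. This proves the first claim.

For the second claim, let $f_i=r_{i,s}-\langle p,r_s\rangle$, so that $|f_i|\le1$ and $\sum_iW_if_i=0$. Define
$$N_k=\frac{\mathbb I(M\ge Z)}M\prod_{1\le l<k}(1-b_l)_+\in[0,1/Z],\qquad Q=\sum_{k=1}^\Lambda N_k\sum_iW^k_if_i .$$
Outside the negligible event, $|\langle\hat p,f\rangle-Q|\le(15/16)^\Lambda$. By (12), $\mathbb EQ^2=O(\Lambda^2)$. Cauchy–Schwarz then gives $\mathbb E\langle\hat p,f\rangle=\mathbb EQ+O(T^{-2})$.

Fix $k$ and condition on the probes of streams $0,\dots,k-1$, which determine $N_k$. The rounds remain independent, and $r^k_{j,t}$ has conditional mean $\xi_tr_{j,t}$, where
$$\xi_t=\frac{\mathbb I(\text{round }t\text{ is not used by these streams})}{1-kK\alpha}.$$
The product in (4) has one factor per round. So the conditional mean $\bar W_i$ of $W^k_i$ is given by (4) with $r_{j,t}$ replaced by $\xi_tr_{j,t}$.

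The $\xi_t$ are independent, with mean $1$ and variance at most $2\gamma$. For each $a$, the product $\prod_{t<s}(1+\eta\xi_tr_{a_t,t})/(1+\eta r_{a_t,t})$ thus has mean $1$. By (1), its variance is at most $e^{2\gamma\eta^2\tau}-1\le4\gamma^2/\Lambda^2$. Hence $\mathbb E|\bar W_i-W_i|\le2\gamma W_i/\Lambda$.

Since $\sum_iW_if_i=0$, the $k$th term of $Q$ has expectation at most $2\gamma/\Lambda$ in absolute value. So $|\mathbb EQ|\le2\gamma$. ∎

### A.2. Proof of Lemma 4

For $q,q'\in\mathcal Q$ and a pair $i<j$, write $s=q_i+q_j$ and $u=q_i/s$. Define $s'$ and $u'$ from $q'$ in the same way. Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Direct calculation gives
$$h(q'_i,q'_j)=h(q_i,q_j)+\big\langle\nabla h(q_i,q_j),(q'_i-q_i,\,q'_j-q_j)\big\rangle-s'\,\mathrm{kl}(u',u). \tag{13}$$
The inner objective in (2) is therefore strictly concave on $\mathcal Q$, and its maximizer is unique.

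On $\mathcal Q$, we have $T^{-2}\le h\le1$. So the outer objective diverges as any temperature tends to $0$ or $\infty$, and its minimum is attained. By Danskin's theorem, a minimizer satisfies
$$\theta_{ij}\,\mathbb E_c\,h(q_i,q_j)=L .$$
Thus $L\le\theta_{ij}\le LT^2$. Moreover,
$$h(q_i,q_j)\le(1+2\log T)\min\{q_i,q_j\}\le\Lambda w_{ij},$$
which gives $\theta_{ij}\rho_{ij}\ge L/\Lambda=\Lambda^3$.

Choosing all temperatures equal to $L$ shows that $\Phi(0)\le K^2L$. The lower bound on $\Phi(x)$ follows from $h\ge0$ and $\theta_{ij}\le LT^2$.

To bound $\Phi(x+Y)$, keep the temperatures that are optimal for $x$. Antisymmetry of $X$ gives
$$\langle q',Y\rangle=\sum_{i<j}(q'_iq_j-q'_jq_i)X_{ij}=\sum_{i<j}s's(u'-u)X_{ij}.$$
By (13) and first-order optimality of $q$, the inner maximum increases by at most
$$\max_{q'\in\mathcal Q}\sum_{i<j}s'\big[(u'-u)sX_{ij}-\theta_{ij}\,\mathrm{kl}(u',u)\big].$$
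For $|y|\le1$ and $b\sim\mathrm{Bern}(u)$,
$$\sup_{u'}\big[(u'-u)y-\mathrm{kl}(u',u)\big]=\log\mathbb Ee^{y(b-u)}\le u(1-u)y^2 .$$
Apply this with $y=sX_{ij}/\theta_{ij}$, which is allowed by (5) and $\theta_{ij}\ge\Lambda$. Since $s'\le1$ and $s^2u(1-u)=q_iq_j$, the increase is at most $\sum_{i<j}q_iq_jX_{ij}^2/\theta_{ij}$. Averaging over $c$ completes the proof. ∎

### A.3. Proof of the Upper Bound in Theorem 4

Schneider and Zimmert (2023, Theorem 1) give an algorithm with regret $\tilde O(\sqrt{Kn})$ over $n$ rounds, for oblivious rewards, complete cross-learning, and i.i.d. contexts from an unknown distribution. Run one copy on each residue class of rounds modulo $\tau$. By Lemma 1, the total regret is $\tilde O(\sqrt{K\tau T})$.

Alternatively, pull a uniform arm with probability $\gamma$ in each round. In the other rounds, follow a copy of Hedge with rate $\eta$ kept for the current context. Update all copies with importance-weighted losses from the uniform rounds only.

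The weights are independent of the context sequence. Averaging the usual Hedge bound over $\mathcal D$ therefore gives regret at most $(\log K)/\eta+\eta KT/\gamma+\gamma T$. Optimizing $\eta$ and $\gamma$ gives $O((K\log K)^{1/3}T^{2/3})$. Since $\tau$ is known, the learner can run whichever algorithm has the smaller bound. ∎
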